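# A curse of dimensionality for small-step Langevin minimization of the average value at risk of softmax portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast Langevin dynamics can compute the minimal average value at risk of $d$ assets with bounded losses when the portfolio weights are written as a softmax. The problem is convex in the weights. We consider the Langevin diffusion and its Euler scheme with exact gradients, started from equal weights. The inverse temperature $\lambda$ and the ridge penalties (at most one) are constant, and the step is at most $\min\{1,1/\lambda\}$. For risk levels $u\ge0.9$, large $d$ and $\varepsilon$ below a fixed power of $1/d$, we construct one market on which every such tuning needs time $\varepsilon^{-cd}$ to reach an accuracy of order $\varepsilon$. Conversely, time $(C/\varepsilon)^{2d}$ suffices on every bounded market in the zero temperature limit. The best worst-case rate of these dynamics is therefore $t^{-\Theta(1/d)}$.

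**Keywords** Average value at risk · Langevin dynamics · Softmax · Lower bounds

**Mathematics Subject Classification** 91G70 · 60J60 · 90C15

## 1 Introduction

A risk manager who allocates capital among many assets needs an algorithm whose cost grows moderately with their number. The usual objective is the average value at risk (AVaR), which we recall in the form given by Rockafellar and Uryasev [13].

**Definition 1.1.** For a bounded loss $X$, a level $u\in(0,1)$ and $\alpha:=1-u$,
$$\mathrm{AVaR}_u(X):=\min_{q\in\mathbb R}\Big(q+\frac1\alpha\mathbb E[(X-q)^+]\Big).$$

Minimizing the AVaR of a long-only portfolio is a convex problem. With losses in $[-1,1]$, stochastic mirror descent solves it to accuracy $\varepsilon$ in $O(\log d/(\alpha\varepsilon)^2)$ steps [11].

Another approach removes the constraints by writing the weights as a softmax, and runs Langevin dynamics on the resulting non-convex function, following Raginsky, Rakhlin and Telgarsky [12]. Sabanis and Zhang [15] gave error bounds for this method. Chu and Tangpi [4] bound the mean squared error of a Langevin estimator of the minimal AVaR, describe their rate as independent of the dimension, and use softmax portfolios in their experiments. Recently Ding, Sabanis and Zhang [5] obtained an excess risk bound for the penalized objective that is essentially linear in $d$ when the temperature and the penalty are held fixed. The constants in all these bounds depend on parameters that have to be tuned to the accuracy. They leave open how fast the method is after tuning.

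In this work we answer that question for exact gradients, small steps and constant parameters. Started from equal weights, the best tuning has worst-case error $t^{-\Theta(1/d)}$ at time $t$, provided $u\ge0.9$ and $d$ and $t$ are large. This is the type of rate achieved by grid search. A single market defeats all temperatures and penalties at once. The bound concerns the optimization error from the standard starting point, which slow mixing alone would not control.

The closest earlier results are of two kinds. Without noise, softmax gradient descent has rate $O(1/t)$ for linear objectives [8], but it is sensitive to its initialization [7]. Li, Wei, Chi and Chen [6] showed that it can take exponential time from the uniform policy in Markov decision processes with many states. With noise, Ben Arous, Gheissari and Jagannath [2] and Bandeira, Maillard, Nickl and Wang [1] exhibited entropic barriers for non-convex models and unfavourable initializations. We know of no earlier lower bound for a convex problem under a softmax that holds at every temperature from equal weights.

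Our market contains a decoy asset, a group $B$ of bad assets, and a group $G$ of risky assets whose equal mixture is riskless and slightly better than the decoy. The decoy hedges $B$, so it takes the lead. When the noise is weak, it keeps the lead because the drift conserves the sum of the logits: pushing down all of $B$ pushes up the decoy. When the noise is stronger, the weights in $G$ can grow only together, through a narrowing region like Neal's funnel [10]. We control the second effect with a Lyapunov function built from reciprocal weights. For a Lyapunov approach to softmax bandit dynamics, see Walton [16].

Section 2 describes the scheme and states the results. Section 3 proves the lower bound and Section 4 the upper bound. The Appendix collects the tail estimates.

**Notations.** Assets are indexed by $0,\dots,d-1$. Coordinates are written as subscripts and time as an argument. The Euclidean norm is $\|\cdot\|$. For $r\in\mathbb R^d$ we put $w_i(r):=e^{r_i}/\sum_je^{r_j}$. The constants $c,C>0$ depend only on $u$.

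## 2 Approximation scheme and main results

### 2.1 The Langevin scheme

A *market* is a random vector $S$ of losses with values in $[-1,1]^d$. We want to compute
$$\overline{\mathrm{AVaR}}_u:=\inf_{r\in\mathbb R^d}\mathrm{AVaR}_u(w(r)\cdot S)=\inf_{r,q}L(r,q),\qquad L(r,q):=q+\frac1\alpha\mathbb E[(w(r)\cdot S-q)^+].$$
Given $(r,q)$, let $X:=w\cdot S$ and
$$p:=\mathbb P(X>q),\qquad g_i:=\frac1\alpha\mathbb E[S_i1_{\{X>q\}}],\qquad\bar g:=w\cdot g,\qquad b_i:=w_i(\bar g-g_i).$$
The vector $(b,\,p/\alpha-1)$ equals $-\nabla L$ where $L$ is differentiable, and is minus a subgradient elsewhere.

Fix an inverse temperature $\lambda>0$, ridge penalties $\gamma,\gamma'\in[0,1]$ and a step $h\in[0,1]$. Let $(W,W_q)$ be a Brownian motion in $\mathbb R^{d+1}$ whose coordinates have variance $2t/\lambda$. The process $Z=(r,q)$ starts at $0$, that is, at equal weights, and solves
$$dr=\big(b(\hat Z)-\gamma\hat r\big)dt+dW,\qquad dq=\big(p(\hat Z)/\alpha-1-\gamma'\hat q\big)dt+dW_q.\tag{2.1}$$
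A hat denotes evaluation at time $h\lfloor t/h\rfloor$ if $h>0$, and at time $t$ if $h=0$.

For $h=0$, (2.1) is the Langevin diffusion, which exists and is unique in law by Girsanov's theorem. For $h>0$ it is the Euler scheme. These are equations (3.1) and (2.5) of [4]. A time $t$ is *admissible* if $h=0$ or $t$ is a multiple of $h$. As in [4], we average over $N$ independent copies:
$$\widetilde{\mathrm{AVaR}}_u(t):=\frac1N\sum_{j=1}^NL(Z^j(t)).$$

### 2.2 Main results

**Theorem 2.1.** *Let $u\in[0.9,1)$. There is $d_0(u)$ such that for every $d\ge d_0$ and $0<\varepsilon\le d^{-250}$ there is a market with the following property. For all*
$$\lambda>0,\qquad\gamma,\gamma'\in[0,1],\qquad0\le h\le\min\{1,\varepsilon^{-1/50}/\lambda\}$$
*and every admissible $t\le\varepsilon^{-d/1100}$,*
$$\mathbb P\Big(\mathrm{AVaR}_u\big(w(r(t))\cdot S\big)\le\overline{\mathrm{AVaR}}_u+\frac{\alpha\varepsilon}{400}\Big)\le\varepsilon^{1/25},$$
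*where AVaR is computed with $r(t)$ held fixed. Consequently $\mathbb E[\widetilde{\mathrm{AVaR}}_u(t)]-\overline{\mathrm{AVaR}}_u\ge\alpha\varepsilon/800$ for every $N$.*

Since $h\le1$, the bound on $t$ is also a lower bound on the number of iterations. The next theorem shows that the exponent has the right order in $d$.

**Theorem 2.2.** *Let $u\in(0,1)$, $d\ge2$ and $h=\gamma=\gamma'=0$. For every $t>0$,*
$$\limsup_{\lambda\to\infty}\,\sup_S\,\mathbb E\big[|L(Z(t))-\overline{\mathrm{AVaR}}_u|^2\big]^{1/2}\le\frac7\alpha\,t^{-1/(2d)}.$$

Let $\mathcal E(t)$ be the worst-case root mean squared error of $\widetilde{\mathrm{AVaR}}_u(t)$ over all markets, minimized over $N$, $\lambda$, $\gamma,\gamma'\in[0,1]$ and the steps $h\le\min\{1,1/\lambda\}$ for which $t$ is admissible. Taking $\varepsilon=t^{-1100/d}$ in Theorem 2.1 gives the following.

**Corollary 2.3.** *For $u\in[0.9,1)$, $d\ge d_0(u)$ and $t\ge d^d$,*
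$$\frac\alpha{800}\,t^{-1100/d}\le\mathcal E(t)\le\frac7\alpha\,t^{-1/(2d)}.$$

**Remark 2.4.** The proof of [4, Theorem 2.3] passes through a bound on the bias of the diffusion, made of a penalty term, a temperature term and a term that decays exponentially in $t$. By Corollary 2.3, no version of that bound for softmax portfolios can be tuned to give a rate $t^{-a}$ with $a>0$ independent of $d$.

In [4] the target is a minimum over a compact set of logits, on which these dynamics do not depend. If that set contains $[\log\varepsilon,-\log\varepsilon]^d$, the target changes by only $O(\varepsilon^2)$ in our market. There is no conflict with [5], whose constants depend on the temperature and the penalty.

**Remark 2.5.** The constants are not optimized and $d_0$ is very large, so Theorem 2.1 is a statement about scaling. It does not cover sampled gradients, time-dependent parameters, other starting points or constraints on the logits. Nor does it cover larger steps. Our proof uses a kink of $L$, and the oscillation of $q$ under a large step may smooth that kink.

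## 3 Lower bound for the average value at risk

### 3.1 Preliminaries

Let $k:=\lfloor(d-1)/2\rfloor$, $G:=\{1,\dots,k\}$ and $B:=\{k+1,\dots,d-1\}$, so that $n:=|B|\in\{k,k+1\}$. Put
$$\eta:=\frac1{200},\qquad K:=\varepsilon^{-1/25},\qquad\ell:=\log K,\qquad T:=K^{k/20}.$$
Then $T\ge\varepsilon^{-d/1100}$ and $h\lambda\le K^{1/2}$. All inequalities below are asserted for $d$ large. We use freely that $\alpha\le0.1$ and $k,d,\ell\le K^{1/10}$.

Let $\chi$ be uniform on $\{0,1\}$. Independently, let $\zeta$ be uniform on the unit sphere of the hyperplane $\{\sum_i\zeta_i=0\}\subset\mathbb R^G$. The market is
$$S_0:=-\alpha\chi,\qquad S_i:=\alpha\eta(\zeta_i-\varepsilon)\ \ (i\in G),\qquad S_j:=\alpha\eta(1+\chi)\ \ (j\in B).$$

Write $w_G$ and $w_B$ for the total weights of the two groups, $\bar w:=w_G/k$ and $m:=\max_Gw_i$. Write $(w_i-\bar w)_{i\in G}=\sigma\nu$, where $\sigma\ge0$ and $\nu$ is a unit vector with zero sum. The variable $U:=\nu\cdot\zeta$ is a coordinate of a uniform point on a sphere in $\mathbb R^{k-1}$. It is symmetric and its density is at most $\sqrt k$. We have
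$$X/\alpha=\chi(\eta w_B-w_0)+\eta(w_B-\varepsilon w_G+\sigma U).\tag{3.1}$$
Finally, let
$$p_1:=\mathbb P(X>q,\chi=1),\qquad R:=\mathbb E[U1_{\{X>q\}}],\qquad\beta:=\bar g+\eta\varepsilon p.$$

**Lemma 3.1.**

(i) *$\sum_ib_i=0$, $|b_i|\le1.01w_i$ for all $i$, and $b_j\le0$ for $j\in B$.*

(ii) *$0\le R\le1$ and $b_i=w_i(\beta-\eta R\nu_i)$ for $i\in G$. In particular $\frac1k\sum_Gb_i\le m\beta^+$.*

(iii) *$b_0=w_0(\bar g+p_1)\ge\eta w_0p(w_B-\varepsilon w_G)$ and $\bar g\le2\eta p(1-w_0)$. If $w_0\le\eta w_B$, then $p\le2p_1$.*

(iv) *Every portfolio whose AVaR is at most $\overline{\mathrm{AVaR}}_u+\alpha\varepsilon/400$ belongs to*
$$\mathcal O:=\{w_G\ge1/2,\ w_B\le\varepsilon,\ \sigma\le2\sqrt k\,\varepsilon\}.$$

*Proof.* By (3.1), $X$ depends on $\zeta$ only through $U$, and is nondecreasing in $U$. Hence $R\ge0$, and by symmetry $\mathbb E[\zeta1_{\{X>q\}}]=R\nu$. Therefore
$$g_0=-p_1,\qquad g_i=\eta(R\nu_i-\varepsilon p)\ \ (i\in G),\qquad g_j=\eta(p+p_1)\ \ (j\in B).$$
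All coordinates of $g$ lie in $[-1,2\eta p]$. Those in $B$ are the largest, since this holds for $S$. Moreover
$$\bar g+p_1=(1-w_0)p_1+\eta w_B(p+p_1)+\eta R\sigma-\eta\varepsilon pw_G.$$
This gives (i) to (iii). The last claim of (iii) is read from (3.1).

For (iv), AVaR dominates the conditional mean on any event of probability at least $\alpha$. Take the event $\{\chi=0,U>0\}$ and use $\mathbb E|U|\ge1/(4\sqrt k)$ to get
$$\mathrm{AVaR}_u(X)\ge\alpha\eta\big(w_B-\varepsilon w_G+\sigma/(4\sqrt k)\big).$$
The equal mixture of $G$ has the constant loss $-\alpha\eta\varepsilon$, which is thus the minimum. The claim follows. ∎

Since $L(r,q)\ge\mathrm{AVaR}_u(w(r)\cdot S)$, both assertions of Theorem 2.1 follow from
$$\mathbb P\big(w(r(t))\in\mathcal O\big)\le1/K\qquad\text{for admissible }t\le T.\tag{3.2}$$

We will use a standard crossing estimate, proved in the Appendix.

**Lemma 3.2.** *Let $dY=\mu\,dt+dM$, where $M$ is a continuous local martingale with $d\langle M\rangle=v\,dt$, and let $\theta,H>0$. Outside an event of probability at most $15(1+\theta^2T)e^{-\theta H}$, we have $Y(t)-Y(s)\le H$ for every interval $[s,t]\subseteq[0,T]$ on which $v\le1$ and $\mu\le-\theta v$ almost everywhere.*

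### 3.2 Proof of Theorem 2.1

We first treat high temperatures, where the noise prevents the weights in $G$ from being balanced.

**Lemma 3.3.** *If $\lambda<K^{20}$, then (3.2) holds.*

*Proof.* Let $\delta:=K\varepsilon=K^{-24}$. On $\mathcal O$ we have $|w_i/\bar w-1|\le4k^{3/2}\varepsilon$ for $i\in G$. Hence $|r_1-r_2|\le\delta$ and $r_3-r_{k+1}\ge2$.

Suppose $t\ge\delta$. Let $s$ be the last admissible time with $s\le t-\delta$, and solve the linear part of (2.1) on $[s,t]$. Then $r_1(t)-r_2(t)$ is the sum of three terms:

- a variable known at time $s$;
- an independent centred Gaussian variable of variance at least $\delta/\lambda$;
- a remainder of size at most $5\delta$.

Indeed, if $h\ge\delta$ there is one step and no remainder. If $h<\delta$, then $t-s<2\delta$ and $|b_1-b_2|\le2.02$. It follows that $\mathbb P(|r_1(t)-r_2(t)|\le\delta)\le5\sqrt{\delta\lambda}\le5K^{-2}$.

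Suppose $0<t<\delta$. Then $r(t)$ is within $1.01\delta$, coordinatewise, of the solution $\xi$ with $b=0$, whose coordinates are i.i.d. centred Gaussians. Membership in $\mathcal O$ forces $|\xi_1-\xi_2|\le4\delta|\xi_3-\xi_{k+1}|$. The ratio of these differences is standard Cauchy, so the probability is at most $4\delta$. At $t=0$ the portfolio is not in $\mathcal O$. ∎

From now on $\lambda\ge K^{20}$, and we put $\Delta:=K\log\lambda/\lambda\le K^{-18}$. **The coefficients $w,b,p,p_1,\bar g,\beta,\sigma,\nu,R,m$ are always evaluated at $\hat Z(t)$.**

Let $E$ be the event that the following hold for all $0\le s\le t\le T$. Here $W_i$ is any of the $d+1$ Brownian coordinates, and $\overline W$ is the average of $W$ over $G$ or over all $d$ assets:
$$|W_i(t)-W_i(s)|\le\frac\Delta{10}+\frac{t-s}{100},\tag{3.3}$$
$$|W_i(t)-W_i(s)|\le\frac1{40k}\Big(1+\frac K\lambda(t-s)\Big),\tag{3.4}$$
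$$|\overline W(t)-\overline W(s)|\le\frac\ell2+\frac{t-s}{2\lambda}.\tag{3.5}$$
By Lemma 3.2 and the Appendix, $\mathbb P(E^c)\le3K^{-2}$. We work on $E$ for the rest of the section.

The next lemma shows that $q$ tracks the value at risk.

**Lemma 3.4.** *For $0\le s\le t\le T$:*

(i) *$\|Z(t)-\hat Z(t)\|_\infty\le\Delta$;*

(ii) *$\int_s^tp\ge\alpha\big((t-s)/2-1\big)$;*

(iii) *if $t\ge3$ and $\sigma\ge K\Delta$ at time $t$, then $R\ge\alpha^2/(64\sqrt k)$.*

*Proof.* As long as $\gamma\|r\|_\infty\le2$ and $|q|\le1$, the drifts are bounded by $1/\alpha+3$. Then (i) follows from (3.3) and $h\le K^{1/2}/\lambda$.

If $\gamma|r_i|\ge1.5$, the drift of $r_i$ points to zero and has size at least $0.4$. If $|q|\ge0.2$, then $|\hat q|>\alpha\ge|X|$, so the drift of $q$ points to zero and has size at least $1$. By (3.3), we have $\gamma\|r\|_\infty<2$ and $|q|\le1/4$ throughout. This proves (i) and gives
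$$\|r(t)-r(s)\|_\infty\le\Delta/10+3.02(t-s).$$
Integrating the equation for $q$ gives (ii).

For (iii), let $Q_\pm(r):=\inf\{x:\mathbb P(w(r)\cdot S>x)\le\alpha\mp\alpha/2\}$. These quantiles lie in $[-\alpha,\alpha]$. They are $\alpha$-Lipschitz for $\|\cdot\|_\infty$, because $\|w(r)-w(r')\|_1\le\|r-r'\|_\infty$.

While $z:=q-Q_+(r)$ exceeds $2\Delta$, we have $p\le\alpha/2$, and the drift of $q$ is at most $-0.4$. Over such an interval $[s,t]$, the increment of $z$ is at most $\Delta-0.08(t-s)$. Since $z(0)\le0.1$, we get $z(t)\le3\Delta$ for $t\ge2$. The same argument applies to $Q_-(r)-q$. Thus, for $t\ge3$,
$$Q_-(\hat r)-3\Delta\le\hat q\le Q_+(\hat r)+3\Delta.$$

By (3.1), the density of $X$ is at most $\sqrt k/(\alpha\eta\sigma)$. If $\sigma\ge K\Delta$, it follows that $\alpha/4\le p\le2\alpha$. For one value of $\chi$, the event $\{X>q\}$ is therefore of the form $\{U>x\}$ with probability $p'\in[\alpha/4,0.4]$. Then $x>0$ and $\mathbb E[U1_{\{U>x\}}]\ge p'^2/(2\sqrt k)$. The other value of $\chi$ contributes a nonnegative amount to $R$. ∎

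We now separate the drift from the noise. Define $a$ by
$$\dot a=b-\gamma a,\qquad a(0)=0.$$
Then $\sum_ia_i=0$, and $a_j\le0$ for $j\in B$. Write $\bar a_G$ and $\bar a_B$ for the averages over the two groups.

By Lemma 3.4(i), $r(t)-a(t)$ is within $\Delta$, coordinatewise, of
$$\int_0^te^{-\gamma(t-s)}dW(s)=e^{-\gamma t}W(t)+\gamma\int_0^te^{-\gamma(t-s)}\big(W(t)-W(s)\big)ds.\tag{3.6}$$
The right side is an average of increments of $W$ whose mean length is at most $\min\{t,1/\gamma\}$. Put $t_1:=\lambda/K$ if $\gamma\le K/\lambda$, and $t_1:=\infty$ otherwise. Then (3.4) gives
$$\|r-a\|_\infty\le\frac1{10k},\qquad\|\hat r-a\|_\infty\le\frac1{10k}\qquad\text{on }[0,t_1\wedge T].\tag{3.7}$$

During this period the group $G$ cannot overtake $B$ by much.

**Lemma 3.5.** *On $[0,t_1\wedge T]$ we have*
$$\bar a_G\le1,\qquad w_0\ge\frac1{21d},\qquad w_G\le K^2w_B,\qquad\max_Gr_i\le\max_Br_j+\ell+4.$$

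*Proof.* Let $\Lambda:=\max\{\bar a_G,\ \max_Ga_i-1\}$, so that $\Lambda(0)=0$. We derive the four bounds while $\Lambda\le1$, and then show that $\Lambda$ never reaches $1$.

*Step 1.* While $\Lambda\le1$, we have $a_i\le2$ for all $i\ne0$. By (3.7), $w_i/w_0\le e^{3-a_0}$ for these $i$. Since $b_0\le1.01(1-w_0)$, we get $\frac d{dt}e^{a_0}\le21d$ whenever $a_0\ge0$. Hence $a_0\le\log(1+21dT)\le k\ell$, and
$$-\bar a_B=\frac{a_0+k\bar a_G}n\le\ell+1.$$
This gives the last bound of the lemma. It also gives $m\le e^4Kw_B$, and so $w_G\le K^2w_B$. By Lemma 3.1(iii),
$$b_0\ge\tfrac12\eta w_0w_Bp\ge0.\tag{3.8}$$
Thus $a_0\ge0$ and $w_0\ge1/(21d)$.

*Step 2.* We claim that $\dot\Lambda\le m\beta^+-\gamma\Lambda$ almost everywhere. When $\Lambda=\bar a_G$, this is Lemma 3.1(ii).

Otherwise $\Lambda=a_i-1$, where $a_i$ is maximal in $G$ and some other coordinate in $G$ is at most $a_i-1$. By (3.7),
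$$\bar w\le w_i\,e^{1/(5k)}\Big(1-\frac{1-e^{-1}}k\Big)\le w_i.$$
Hence $R\nu_i\ge0$ and $b_i\le m\beta^+$, which proves the claim.

*Step 3.* We compare $m\beta^+$ with $b_0$. Always $\bar g^+\le b_0/w_0$.

If $w_0\le\eta w_B$, Lemma 3.1(iii) gives $\bar g\le4\eta p_1$, and so $\bar g^+\le4\eta b_0/w_0$.

If $w_0>\eta w_B$, then Jensen's inequality, (3.7) and $-\bar a_B\le a_0+1$ give $e^{2a_0}\ge\eta k/e^2$. For large $k$ this implies $e^{-a_0/2}\le4\eta$.

Since $m/w_0\le e^{3-a_0}$, in both cases
$$m\bar g^+\le4e^3\eta\,e^{-a_0/2}\,b_0.$$
By Step 1 and (3.8), we also have $m\eta\varepsilon p\le42e^4dK\varepsilon\,b_0\le b_0/K$. Therefore $m\beta^+\le\phi'(a_0)b_0$, where
$$\phi(x):=8e^3\eta(1-e^{-x/2})+x/K.$$
Concavity gives $x\phi'(x)\le\phi(x)$, so
$$\frac d{dt}\big(\Lambda-\phi(a_0)\big)\le-\gamma\big(\Lambda-\phi(a_0)\big).$$
It follows that $\Lambda\le\phi(a_0)\le0.81+k\ell/K<1$. ∎

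The bound $w_G\le K^2w_B$ excludes $\mathcal O$, so (3.2) is proved if $t_1\ge T$. We may now assume $t_1<T$. Then
$$\gamma\le K/\lambda,\qquad\lambda\le KT,\qquad\log\lambda\le k\ell/4,\qquad\Delta\le K^2/\lambda.\tag{3.9}$$
Put $y_i:=r_i-r_0$ and $x_i:=e^{y_i}$, evaluated at $r(t)$, and let
$$\tau:=T\wedge\inf\Big\{t\ge t_1:\max_{i\ne0}x_i(t)\ge K^8/\lambda\Big\}.$$
Our aim is to show that this threshold is never reached. We begin with $B$.

**Lemma 3.6.** *On $[t_1,\tau]$ we have $\max_Bx_j\le eK^2/\lambda$. Moreover $\max_Gx_i(t_1)\le e^5K^3/\lambda$.*

*Proof.* Let $j\in B$, and let $[s,t]\subseteq[0,\tau]$ be an interval on which $x_j\ge K^2/\lambda$. On it, $w_0\ge1/(21d)$ and $\varepsilon w_G\le w_B/2$. Up to $t_1$ this is Lemma 3.5, and afterwards it follows from the definition of $\tau$.

Thus (3.8) holds, and $b_0\ge cK^2p/(d^2\lambda)$. Also $b_j\le0$ and $-\gamma\hat y_j\le K\log\lambda/\lambda$. By Lemma 3.4(ii), (3.4) and (3.9),
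$$y_j(t)-y_j(s)\le1-K^{3/2}(t-s)/\lambda.$$
If $s=0$ and $t\ge t_1$, this gives $y_j(t)\le1-K^{1/2}<-\log\lambda$, a contradiction. So whenever $x_j(t)>K^2/\lambda$ with $t\in[t_1,\tau]$, there is a last earlier time $s$ at which $x_j(s)=K^2/\lambda$. This proves the first claim. The second follows from Lemma 3.5. ∎

In particular $\tau>t_1$. On $[t_1,\tau]$, Lemmas 3.1(iii) and 3.4(i) give
$$w_i=x_i\big(1+O(K^{-11})\big)\ \ (i\neq0),\qquad\beta\le K^{-11},\qquad m\beta^+\le K^{-2}/\lambda.\tag{3.10}$$

The next lemma confines the weights in $G$ to a funnel. Let $\bar y:=\frac1k\sum_Gy_i$.

**Lemma 3.7.** *Outside a further event of probability at most $K^{-2}$,*
$$|x_i-e^{\bar y}|\le4K^4/\lambda\qquad\text{for all }i\in G,\text{ on }[t_1,\tau].$$

*Proof.* In this proof $x=(x_i)_{i\in G}$, with arithmetic mean $\bar x$. Write $(x_i-\bar x)_{i\in G}=\rho\nu'$ with $\rho\ge0$ and $\|\nu'\|=1$. By Lemma 3.6, $\rho(t_1)\le K^4/\lambda$. Since $e^{\bar y}$ lies between the smallest and the largest $x_i$, it suffices to prove $\rho\le2K^4/\lambda$.

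Consider a time in $[t_1,\tau]$ at which $\rho\ge K^4/\lambda$. Then
$$\|\hat x-x\|\le3\Delta\|x\|\le K^{-13}\rho.$$
Hence $\|\nu-\nu'\|\le2K^{-13}$ and $\sigma\ge K\Delta$. Lemma 3.4(iii) gives $R\ge c/\sqrt k$.

As a function of $x$, $\rho$ has gradient $\nu'$ and Hessian at most $I/\rho$. By Itô's formula, its drift $\mu$ and variance rate $v$ satisfy
$$\mu\le\sum_G\nu'_ix_i\Big(b_i-b_0-\gamma\hat y_i+\frac2\lambda\Big)+\frac{2\|x\|^2}{\lambda\rho},\qquad v\le\frac{4\|x\|^2}\lambda\le1.$$
By Lemma 3.1(ii) and (3.10),
$$\sum_G\nu'_ix_ib_i=\beta\sum_G\nu'_ix_i^2-\eta R\sum_G\nu_i'^2x_i^2+O(\|x\|^2/K).$$
The first sum on the right lies in $[0,\|x\|^2]$, so its term is at most $K^{-11}\|x\|^2$. The second sum is at least $\|x\|^2/k^3$, because the largest coordinate of a unit vector with zero sum is at least $1/k$.

The other terms of $\mu$ are at most $C\|x\|^2/K$. To see this, use $1/\lambda\le\rho/K^4\le\|x\|/K^4$, (3.9), and the bounds
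$$\sum_G\nu_i'x_i=\rho,\qquad-b_0\le\varepsilon w_G,\qquad x_i|\hat y_i|\le\|x\|(1+\log\lambda).$$
The last one holds because $z\log(1/z)$ increases on $(0,1/e)$. Altogether,
$$\mu\le-\big(ck^{-7/2}-C/K\big)\|x\|^2\le-\frac\lambda K\,v.$$
Apply Lemma 3.2 with $\theta=\lambda/K$ and $H=K^4/\lambda$ to a smooth function of $x$ that equals $\rho$ where $\rho\ge K^4/(2\lambda)$. No excursion of $\rho$ above $K^4/\lambda$ then exceeds $2K^4/\lambda$. ∎

It remains to show that the group $G$ does not pass through the funnel.

**Lemma 3.8.** *Outside a further event of probability at most $K^{-2}$, we have $e^{\bar y}\le K^7/\lambda$ on $[t_1,\tau]$.*

*Proof.* **Case 1: $\gamma\lambda\ge1/\ell$.** Here the conservation of $\sum_ia_i$ suffices. By Lemma 3.1(ii) and (3.10),
$$\frac d{dt}\bar a_G\le K^{-2}/\lambda-\gamma\bar a_G\le\gamma(1-\bar a_G).$$
So the bound $\bar a_G\le1$ persists after $t_1$. By (3.5) and (3.6), the averages of $r-a$ over $G$ and over all assets are at most $\ell+1$ in absolute value. Therefore
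$$\frac1k\sum_Gr_i\le\ell+2,\qquad\sum_ir_i\ge-d(\ell+1).$$
By Lemma 3.6, $r_j\le r_0+2\ell+1-\log\lambda$ for $j\in B$. Combining these,
$$(n+1)r_0\ge n(\log\lambda-2\ell-1)-k(\ell+2)-d(\ell+1).$$
Since $d\le2(n+1)$ and $\log\lambda\le k\ell/4$, we obtain $r_0\ge\log\lambda-5.25\ell-5$. Hence $\bar y\le7\ell-\log\lambda$.

**Case 2: $\gamma\lambda<1/\ell$.** Here entropy pushes $G$ back. Define
$$V:=\bar y-(k+1)\log\Big(\frac1k\sum_Ge^{\bar y-y_i}\Big),\qquad\pi_i:=\frac{e^{-r_i}}{\sum_{l\in G}e^{-r_l}}.$$
By Jensen's inequality $V\le\bar y$, so $V(t_1)\le\log(K^5/\lambda)$. As a function of $r$, $V$ is affine in $r_0$ with slope $-1$, and for $i\in G$,
$$\partial_iV=(k+1)\pi_i-1,\qquad\partial_i^2V=-(k+1)\pi_i(1-\pi_i).$$
Since $\sum_ib_i=0$ and $\sum_G\partial_iV=1$, its drift is
$$\mu=\sum_Bb_j+(k+1)\sum_G\pi_ib_i-\gamma\sum_G\partial_iV\,\hat y_i-\frac{k+1}\lambda\Big(1-\sum_G\pi_i^2\Big).\tag{3.11}$$

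Consider a time in $[t_1,\tau]$ at which $\bar y\ge\log(K^5/\lambda)$. Lemma 3.7 gives $|y_i-\bar y|\le5/K$ for $i\in G$. It follows that
$$\pi_i\le2/k,\qquad|\partial_iV|\le2/k,\qquad V\ge\bar y-1.$$
We bound the four terms of (3.11) in turn.

The first is nonpositive by Lemma 3.1(i).

For the second, note that $\hat\pi_iw_i=1/\sum_Gw_l^{-1}$ does not depend on $i$. Since $\sum_G\nu_i=0$, the forces that hold the group together cancel:
$$\sum_G\hat\pi_ib_i=\frac{k\beta}{\sum_Gw_l^{-1}}\le m\beta^+.$$
Replacing $\hat\pi$ by $\pi$ costs at most $4\Delta m$. By (3.10), the second term is at most $1/\lambda$.

For the third, $\sum_G\partial_iV\,\hat y_i\ge\bar y-1\ge-\log\lambda$. By (3.9), this term is at most $\gamma\log\lambda\le k/(4\lambda)$.

The fourth is at most $-(k-2)/\lambda$.

Thus $\mu\le-k/(2\lambda)$, while the variance rate is $v=2\|\nabla V\|^2/\lambda\le4/\lambda$. In particular $\mu\le-(k/8)v$ whenever $V\ge\log(K^5/\lambda)$. Lemma 3.2 with $\theta=k/8$ and $H=\ell$ gives $V\le\log(K^6/\lambda)$ on $[t_1,\tau]$. Hence $\bar y\le\log(K^6/\lambda)+1$ there. ∎

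We can now conclude. By Lemmas 3.6 to 3.8, outside an event of probability at most $5K^{-2}$,
$$\max_{i\ne0}x_i\le(K^7+4K^4)/\lambda<K^8/\lambda\qquad\text{on }[t_1,\tau].$$
Therefore $\tau=T$, and $w_G<1/2$ on $[t_1,T]$. With Lemma 3.5, the portfolio avoids $\mathcal O$ at all admissible times up to $T$. This proves (3.2) and Theorem 2.1. ∎

## 4 Rate in the zero temperature limit

This section proves Theorem 2.2. We first reduce it to a statement about the noiseless flow.

Write $L(r,q)=\Phi(w(r),q)$, where $\Phi(w,q):=q+\alpha^{-1}\mathbb E[(w\cdot S-q)^+]$ is convex. Its subgradients $(g,g')$ satisfy $|g_i|\le1/\alpha$ and $|g'|\le1/\alpha$. The softmax has bounded second derivatives, so $L+\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa=\kappa(d,u)$. We use two standard facts.

- The subgradients of $L$ are the vectors $\big((w_i(g_i-w\cdot g))_i,\,g'\big)$ with $(g,g')\in\partial\Phi(w,q)$ [14, Theorem 10.6].
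- The inclusion $\dot z\in-\partial L(z)$, $z(0)=0$, has a unique Lipschitz solution, and $\frac d{dt}L(z)=-\|\dot z\|^2$ almost everywhere [3, Lemma 3.3 and Proposition 3.12].

The drift of $Z$ also belongs to $-\partial L$. Itô's formula gives
$$\frac d{dt}\mathbb E\|Z-z\|^2\le2\kappa\,\mathbb E\|Z-z\|^2+\frac{2(d+1)}\lambda.$$
So $Z(t)\to z(t)$ in $L^2$ as $\lambda\to\infty$, uniformly over markets. As $L$ is Lipschitz, the theorem follows from the next lemma with $\varepsilon=7t^{-1/(2d)}/\alpha$.

**Lemma 4.1.** *If $L(z(t))>\overline{\mathrm{AVaR}}_u+\varepsilon$ with $\varepsilon>0$, then $t<(7/(\alpha\varepsilon))^{2d}$.*

*Proof.* Write $z=(r,q)$. The value of $L$ decreases along the flow, and its initial excess is at most $2/\alpha$. Hence the hypothesis holds on all of $[0,t]$, and
$$\varepsilon<2/\alpha,\qquad\int_0^t\dot q^2\le2/\alpha.$$
The threshold $q$ stays in $[-1,1]$, because its velocity points inward outside this interval. The sum $\sum_ir_i$ stays zero, so $\Sigma:=\sum_ie^{r_i}\ge1$. The flow satisfies
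$$\frac d{ds}e^{-r_i}=\frac{g_i-w\cdot g}\Sigma.\tag{4.1}$$

Let $(w^*,q^*)$ minimize $\Phi$ over the simplex times $\mathbb R$, with $|q^*|\le1$. Convexity gives $(w^*-w)\cdot g\le-\varepsilon+2|\dot q|$. By (4.1),
$$\frac d{ds}\sum_iw_i^*e^{-r_i}\le\frac{-\varepsilon+2|\dot q|}\Sigma\le-\frac\varepsilon{2\Sigma}+\frac{2\dot q^2}\varepsilon.$$
The sum on the left starts at $1$ and stays positive. Therefore
$$\vartheta:=\int_0^t\frac{ds}\Sigma\le\frac2\varepsilon\Big(1+\frac4{\alpha\varepsilon}\Big)\le\frac{12}{\alpha\varepsilon^2}.$$
By (4.1) again, $e^{-r_i}\le1+2\vartheta/\alpha\le D:=28/(\alpha\varepsilon)^2$ on $[0,t]$. Since the logits sum to zero, $e^{r_i}\le D^{d-1}$ and $\Sigma\le dD^{d-1}$. Finally,
$$t\le dD^{d-1}\vartheta\le dD^d<\big(7/(\alpha\varepsilon)\big)^{2d}.\qquad∎$$

## 5 Appendix

*Proof of Lemma 3.2.* Let $M':=\int1_{\{v\le1,\ \mu\le-\theta v\}}dM$, so that $\langle M'\rangle(T)\le T$. On an interval of the stated kind, $M-M'$ has a constant bracket and is therefore constant [9, Chapter IV]. Hence
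$$Y(t)-Y(s)\le M'(t)-M'(s)-\theta\big(\langle M'\rangle(t)-\langle M'\rangle(s)\big).$$
By a time change and scaling, it suffices to bound the probability that a standard Brownian motion $B$ satisfies $B(t)-B(s)\ge\theta H+t-s$ for some $s\le t\le\theta^2T$.

Let $j=\lfloor s\rfloor$. In that event, one of the two processes $z\mapsto\pm(B(j+z)-B(j))$ reaches the line $\theta H/2-1+z$. Each does so with probability at most $e^{2-\theta H}$. There are at most $1+\theta^2T$ values of $j$, and $2e^2<15$. ∎

The lemma is used with the following parameters. For (3.3) to (3.5), $Y$ is plus or minus the Brownian motion in question, minus the linear term.

| Use | $\theta$ | $H$ | $\theta H$ |
|---|---|---|---|
| (3.3) | $\lambda/200$ | $\Delta/10$ | $K\log\lambda/2000$ |
| (3.4) | $K/(80k)$ | $1/(40k)$ | $K/(3200k^2)$ |
| (3.5) | $k/4$ | $\ell/2$ | $k\ell/8$ |
| Lemma 3.7 | $\lambda/K$ | $K^4/\lambda$ | $K^3$ |
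| Lemma 3.8 | $k/8$ | $\ell$ | $k\ell/8$ |

Recall that $\log T=k\ell/20$, and that $\lambda\le KT$ in Lemma 3.7. In each row, $30(d+1)(1+\theta^2T)e^{-\theta H}\le K^{-2}$ for large $d$. This covers the union over signs and coordinates.
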